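# A Short Proof That Generating All Vertices of a Polyhedron Is Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khachiyan, Boros, Borys, Elbassioni and Gurvich proved that it is NP-complete to decide whether a weighted graph, directed or undirected, has a negative cycle outside a given list, even with weights $\pm1$. They deduced that, unless P = NP, the vertices of a possibly unbounded polyhedron cannot be generated in polynomial total time. We give a short proof of these results by a reduction from Hamiltonian path. The graph we use is the Cartesian product of the input graph with a cycle, plus one edge. One identity describes its negative cycles, and the same argument covers the directed and undirected cases. We make no claim about generating all vertices of a bounded polyhedron.

**Keywords:** polyhedron, vertex enumeration, negative cycle, minimal infeasible subsystem, Hamiltonian path, Cartesian product

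## 1 Introduction and Main Results

Let $G=(V,E)$ be a directed or undirected graph with weights $w:E\to\mathbb{Q}$. All paths and cycles in this paper are simple, and in a digraph they are directed. We identify a cycle $C$ with its edge set and call it *negative* if $w(C)=\sum_{e\in C}w(e)<0$. The family of negative cycles is denoted by $\mathcal{C}^-(G,w)$.

This family can be exponentially large, so one hopes to generate it in *polynomial total time*, that is, in time polynomial in the combined size of the input and the output. Such an algorithm would also decide in polynomial time whether a partial list $\mathcal{X}$ is complete. Run it for as long as it would be allowed to run if $\mathcal{X}$ were the whole output. If it stops, compare its output with $\mathcal{X}$; if it does not, $\mathcal{X}$ is incomplete. Accordingly, an enumeration problem is called *NP-hard* if it is NP-hard to decide whether a given partial list is incomplete (see Lawler et al. [1980]). Such a problem cannot be solved in polynomial total time unless P = NP.

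The following two theorems are due to Khachiyan et al. [2008]. We state them in the strongest form given there, with unit weights.

**Theorem 1.** *The following problem is NP-complete: given a weighted digraph $(G,w)$ and a list $\mathcal{X}\subseteq\mathcal{C}^-(G,w)$, does $G$ have a negative cycle that is not on the list? It remains NP-complete when every weight is $+1$ or $-1$.*

**Theorem 2.** *The same problem for undirected graphs is NP-complete, again even when every weight is $+1$ or $-1$.*

Our contribution is a simpler proof. We replace each vertex of a graph $H$ by a negative ring. Moving from one ring to another costs exactly as much as a path can gain inside a ring. One further edge is cheaper by a single unit, so any other negative cycle must use this edge and can waste nothing. It must therefore use up every ring it enters, and so it cannot enter a ring twice. Each ring also shifts its position by one step, and the cheap edge is placed so that the cycle closes only after every ring has been visited.

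In the rest of this section we derive the polyhedral consequences, which are also due to Khachiyan et al. [2008], and compare the proof with earlier ones. Section 2 proves both theorems and does not depend on the intervening material.

### 1.1 Negative Cycles and Infeasible Systems

Given a weighted digraph, write one inequality for each arc:
$$x_v-x_u\le w(u,v),\qquad (u,v)\in E. \tag{1}$$
As observed by Gallai [1958], the inequalities indexed by $E'\subseteq E$ are feasible exactly when $E'$ contains no negative cycle. Indeed, summing them along a negative cycle gives $0<0$. If $E'$ has no negative cycle, a solution is obtained by letting $x_v$ be the least weight of a possibly empty walk in $E'$ ending at $v$. So the minimal infeasible subsystems of (1) are the negative cycles, and Theorem 1 gives the following.

**Corollary 1.** *Generating the minimal infeasible subsystems of a rational system of linear inequalities is NP-hard, even with two variables per inequality.* □

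### 1.2 Negative Cycles and Vertices of Polyhedra

A *circulation* in a digraph $G$ is a vector $y\in\mathbb{R}^E$, $y\ge0$, whose inflow equals its outflow at every vertex. For $c\in\mathbb{Q}^E$ consider the polyhedron
$$Q(c)=\{\,y \mid y\text{ is a circulation and }c^Ty=1\,\}.$$
Let $\chi_C$ denote the incidence vector of $C$. The next fact is known (see Gleeson and Ryan [1990] and Boros et al. [2011]); we include a proof for completeness.

**Lemma 1.** *The vertices of $Q(c)$ are the points $\chi_C/c(C)$, where $C$ ranges over the cycles with $c(C)>0$.*

**Proof.** If $c(C)>0$, then $\chi_C/c(C)$ is the only point of $Q(c)$ that vanishes outside $C$. It forms a face by itself, so it is a vertex.

Conversely, let $y$ be a vertex. Every circulation is a nonnegative combination of cycles: follow arcs of positive flow until a cycle closes, subtract as much of that cycle as possible, and repeat. Since $c^Ty>0$, the support of $y$ contains a cycle $C$ with $c(C)>0$. Put $z=\chi_C/c(C)$. For small $\varepsilon>0$ both points $y\pm\varepsilon(y-z)$ lie in $Q(c)$, and hence $y=z$. □

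Thus the vertices of $Q(-w)$ correspond to the negative cycles. The correspondence is computable in polynomial time in both directions, so Theorem 1 yields the result in our title.

**Corollary 2.** *Generating the vertices of a possibly unbounded polyhedron, given by rational linear inequalities, is NP-hard.* □

Now take $c$ to be the all-ones vector. Then $P=Q(c)$ is bounded, and its vertices in the open half-space $w^Ty<0$ correspond to the negative cycles. Near each point of this half-space, $P$ coincides with $P'=P\cap\{y\mid w^Ty\le0\}$. These vertices are therefore also exactly the vertices of $P'$ that lie off its face $w^Ty=0$. This proves two more statements, in which polytopes are again given by rational inequalities.

**Corollary 3.** *Generating the vertices of a polytope that lie in a given open half-space is NP-hard.* □

**Corollary 4.** *Generating the vertices of a polytope that lie outside a given face is NP-hard.* □

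### 1.3 Earlier Proofs

Khachiyan et al. [2008] reduce from satisfiability. They build a chain of parallel paths for the variables and the clauses, and tie these paths together by a gadget for each occurrence of a literal. They then list the ways in which a cycle can meet a gadget and trace a negative cycle through the chain. The undirected case uses a second gadget and a second case check. Boros et al. [2011] reweight the directed construction and extend Corollary 2 to polyhedra with 0/1 vertices. We do not reprove that extension.

A related line of work begins with Arkin and Papadimitriou [1985], who showed that detecting a negative cycle in a mixed graph is NP-complete. Király [2014], whose account of their result we follow, notes that it is consequently NP-complete to decide whether a digraph has a negative cycle with more than two arcs. This gives Theorem 1 apart from the restriction on the weights. Guo and Li [2016] prove the hardness of that problem by a reduction from bounded-occurrence 3-satisfiability, using three types of variable gadget and several different weights.

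Our overall plan comes from Khachiyan et al.: plant a few negative cycles, make every passage through them cost at least zero, and let one edge tip the balance. Our rings are longer relatives of the negative hexagon in their undirected gadget. Encoding Hamiltonian paths by negative weights is classical, and so is counting steps by layered copies of a graph. What appears to be new is the use of a product, in which the same rings both forbid repeated visits and count the visits. This removes the variable and clause structure, the case analysis, and the need for a separate undirected construction.

## 2 Proof of Theorems 1 and 2

Both problems belong to NP, since an unlisted negative cycle is a certificate. For hardness we use one published result (Garey and Johnson [1979, Section 3.1.4]):

> Given a graph $H$ and two distinct vertices $s$ and $t$, it is NP-complete to decide whether $H$ has a Hamiltonian path from $s$ to $t$. This holds for both directed and undirected graphs.

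We prove the two theorems together. For Theorem 1, the graph $H$ is directed and all edges below are directed as shown. For Theorem 2, the graph $H$ is undirected and the directions are ignored.

Let $H$ have vertex set $U$, with $n=|U|\ge2$, and no loops or multiple edges. The graph $G$ has vertex set $U\times\mathbb{Z}_{2n}$, and we call $i$ the *level* of the vertex $(v,i)$. Its edges are as follows.

| Type | Edge | Weight |
|---|---|---|
| ring edge | $(v,i)\to(v,i-1)$, for each $v\in U$ and each level $i$ | $-1$ |
| link | $(u,i)\to(v,i)$, for each edge $uv$ of $H$ and each level $i$ | $2n-1$ |
| closing edge | $(t,n)\to(s,0)$ | $2n-2$ |

For each $v\in U$, the ring edges on $\{v\}\times\mathbb{Z}_{2n}$ form a cycle $R_v$ of weight $-2n$, called a *ring*. Let $\mathcal{X}$ be the list of these $n$ vertex-disjoint negative cycles.

**Lemma 2.** *The graph $G$ has a negative cycle outside $\mathcal{X}$ if and only if $H$ has a Hamiltonian path from $s$ to $t$.*

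**Proof.** Suppose that $s=v_1,\dots,v_n=t$ is a Hamiltonian path. Start at $(s,0)$. For $j=1,\dots,n$, follow $2n-1$ edges of $R_{v_j}$ the long way round from level $j-1$ to level $j$, and then, if $j<n$, take the link to $(v_{j+1},j)$. This path ends at $(t,n)$. Adding the closing edge gives a cycle outside $\mathcal{X}$ of weight
$$-n(2n-1)+(n-1)(2n-1)+(2n-2)=-1 .$$

Conversely, let $C\notin\mathcal{X}$ be a negative cycle. As $C$ is not a ring, it has $k\ge1$ edges that are not ring edges. Deleting them leaves $k$ vertex-disjoint paths $P_1,\dots,P_k$, some of which may be single vertices. Each $P_j$ lies in a ring, so its number of edges $|P_j|$ is at most $2n-1$. Let $\delta=1$ if $C$ contains the closing edge, and $\delta=0$ otherwise. Then
$$w(C)=\sum_{j=1}^{k}\bigl(2n-1-|P_j|\bigr)-\delta. \tag{2}$$
Each summand is a nonnegative integer. Since $w(C)<0$, all summands vanish and $\delta=1$. In other words, *$C$ contains the closing edge, and each $P_j$ is a whole ring minus one edge.*

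Number the paths in their order along $C$, so that $P_1$ starts at $(s,0)$ and $P_k$ ends at $(t,n)$. Let $R_{v_j}$ be the ring containing $P_j$. The paths are vertex-disjoint and each covers all vertices of its ring, so $v_1,\dots,v_k$ are distinct. Consecutive paths are joined by links. Hence $v_1,\dots,v_k$ is a path from $s$ to $t$ in $H$.

Finally, the two ends of $P_j$ are neighbors on their ring, so traversing $P_j$ changes the level by $\pm1$. Links do not change the level. Getting from $0$ to $n$ in $\mathbb{Z}_{2n}$ takes at least $n$ steps of $\pm1$. Thus $k\ge n$, and the path in $H$ is Hamiltonian. □

To obtain unit weights, replace every edge of positive weight $a$ by a path of $a$ edges of weight $+1$ through new vertices. This leaves the rings unchanged and gives a weight-preserving bijection between the cycles of the old and new graphs. Since $a<2n$, the new graph and the list $\mathcal{X}$ can be built in polynomial time. Theorems 1 and 2 now follow from Lemma 2. □

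## References

E. M. Arkin and C. H. Papadimitriou. On negative cycles in mixed graphs. *Operations Research Letters*, 4(3):113–116, 1985.

E. Boros, K. Elbassioni, V. Gurvich, and H. R. Tiwary. The negative cycles polyhedron and hardness of checking some polyhedral properties. *Annals of Operations Research*, 188:63–76, 2011. Preliminary version: arXiv:0801.3790.

T. Gallai. Maximum-Minimum Sätze über Graphen. *Acta Mathematica Academiae Scientiarum Hungaricae*, 9:395–434, 1958.

M. R. Garey and D. S. Johnson. *Computers and Intractability: A Guide to the Theory of NP-Completeness*. Freeman, San Francisco, 1979.

J. Gleeson and J. Ryan. Identifying minimally infeasible subsystems of inequalities. *ORSA Journal on Computing*, 2(1):61–63, 1990.

L. Guo and P. Li. On the complexity of detecting $k$-length negative cost cycles. arXiv:1603.01925, 2016.

L. Khachiyan, E. Boros, K. Borys, K. Elbassioni, and V. Gurvich. Generating all vertices of a polyhedron is hard. *Discrete & Computational Geometry*, 39:174–190, 2008. Preliminary version: RUTCOR Research Report 18-2005.

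Z. Király. Shortest paths in nearly conservative digraphs. arXiv:1409.7033, 2014.

E. L. Lawler, J. K. Lenstra, and A. H. G. Rinnooy Kan. Generating all maximal independent sets: NP-hardness and polynomial-time algorithms. *SIAM Journal on Computing*, 9:558–565, 1980.
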